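# Thompson Sampling for Stochastic Control: Sharp Regret Constants and an Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**—For average reward control problems with finitely many parameter values, Kim proved that Thompson sampling has worst-case average regret at most $C/T$. We determine the best constant $C$, both for Thompson sampling and over all policies. Let $N$ be the number of parameter values, $S$ a bound on the bias span, and $\epsilon$ the Bhattacharyya separation per stage. Up to an additive $O(S+1/\epsilon)$, the worst-case constant of Thompson sampling with a uniform prior is $\epsilon^{-1}\log(N\sqrt S)$, and no other fixed prior does better. To the same accuracy, the minimax constant is $\epsilon^{-1}\log(1+\epsilon SN)$. Up to a universal factor, the minimax constant is $S+\epsilon^{-1}\log(1+\sqrt{\epsilon SN})$. An explicit policy attains these values and is minimax optimal in order at every horizon. As $\epsilon\to0$, its constant grows like $\epsilon^{-1/2}$, against $\epsilon^{-1}$ for Thompson sampling.

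**Index Terms**—Thompson sampling, adaptive control, average regret, minimax lower bounds.

## I. INTRODUCTION

We study the average reward control of a system whose rewards and transitions depend on an unknown parameter with $N$ possible values. Thompson sampling [2] draws a value from the posterior at every stage and applies the control that is optimal for it. Kim [1, Theorem 5] showed that its average regret is $O(T^{-1})$ when every state-control pair distinguishes every two parameter values.

The order in $T$ cannot be improved, so policies with this guarantee differ only in the constant, which is the total cost of learning. The constant in [1] is a product of the number of states, a mixing time, a factor at least linear in $N$, and an inverse learning rate. Our first main result replaces it by a sum that is logarithmic in $N$, holds on general state and control spaces, and has a sharp leading term. Our second main result identifies the smallest constant that any policy can guarantee and gives a policy attaining it. The two constants can differ by an unbounded factor.

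The papers closest to ours extend [1] in other directions. Banjević and Kim [3] treat continuous parameters. Gimelfarb and Kim [4] allow some uninformative controls and then apply the regret bound of [1]. Adelman et al. [5] treat discounted problems on Borel spaces. For modified sampling schemes, Gopalan and Mannor [6] obtain regret logarithmic in $T$ with high probability, and Muehlebach et al. [7] use added excitation to obtain regret proportional to $\log T+\log N$. For $N$ communicating models of diameter $D$ without separation, Chen et al. [8] give an $O(D\sqrt{NT\log(NT)})$ policy and an $\Omega(\sqrt{DNT})$ lower bound. In Bayesian bandit models, Sellke and Valiant [9] show that Thompson sampling makes at most twice as many mistakes as any other policy. We know of no earlier matching bounds for the constant in [1].

Our proofs borrow from two streams of work. From Bayesian statistics we take square roots of likelihoods, both as weights and as supermartingales [10], [11]. From sequential decision making we take four ideas:

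- Resampling at every stage can disrupt a plan that takes many stages [12].
- Models can be tried in decreasing order of gain and dropped when they underperform [8].
- Regret can be traded unevenly between hypotheses [13].
- Lower bounds can be proved by comparison with a reference model that has no good control [14], [15].

## II. PROBLEM SETTING

The state space $\mathcal X$ and control space $\mathcal U$ are standard Borel, the parameter set $\mathcal P$ has $N\ge2$ elements, and $X_0$ is fixed. Under parameter $\theta$, given the past and $(X_t,U_t)=(x,u)$, the pair $(R_t,X_{t+1})\in[0,1]\times\mathcal X$ has law $\nu_\theta^{x,u}$. Let $f_\theta(\cdot\mid x,u)$ be its density with respect to $\sum_\gamma\nu_\gamma^{x,u}$. An admissible policy chooses $U_t$, possibly at random, from the history $H_t=(X_0,U_0,R_0,\dots,X_t)$.

### The Omniscient Benchmark

For each $\theta$, fix a stationary deterministic policy $\mu_\theta$ that maximizes the long-run average reward.

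**Assumption 1:** There is an integer $S\ge1$ such that, for each $\theta$, some $g_\theta\in[0,1]$ and some measurable $h_\theta:\mathcal X\to[0,S]$ satisfy
$$g_\theta+h_\theta(x)=\int\big(r+h_\theta(y)\big)\,\nu_\theta^{x,\mu_\theta(x)}(dr,dy),\qquad x\in\mathcal X.$$

We call a problem *finite* if it lies in the setting of [1]. This means that $\mathcal X$ and $\mathcal U$ are finite, rewards have positive continuous densities and are conditionally independent of the next state, and the powers of the transition matrix $Q_\theta$ of $\mu_\theta$ converge to a matrix $Q_\theta^\infty$ with equal rows.

In a finite problem the entries of $Q_\theta^t-Q_\theta^\infty$ are at most $\alpha\beta^t$ in absolute value, for some $\alpha>0$ and $\beta<1$. Assumption 1 then holds with $S=\lceil2|\mathcal X|\alpha/(1-\beta)\rceil$ and, up to an additive constant,
$$h_\theta(x)=\sum_{t\ge0}\mathbb E_\theta^{\mu_\theta}[R_t-g_\theta\mid X_0=x].\tag{1}$$

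### Average Regret

The regret and the worst-case average regret of a policy $\mu$ are
$$\mathrm{Reg}(T,\mu,\theta)=\mathbb E_\theta^{\mu_\theta}\sum_{t<T}R_t-\mathbb E_\theta^{\mu}\sum_{t<T}R_t,\qquad AR(T,\mu)=\frac1T\max_\theta\mathrm{Reg}(T,\mu,\theta).$$
We call $\sup_T T\cdot AR(T,\mu)$ the *regret constant* of $\mu$.

With the true parameter $\theta$ fixed, define
$$D(s,t)=\sum_{k=s}^{t-1}(g_\theta-R_k)+h_\theta(X_s)-h_\theta(X_t).$$
This quantity has four properties that we use throughout:

- It is additive over adjacent intervals.
- It satisfies $|D(s,t)|\le t-s+S$.
- Given $H_s$, it lies in an interval of length $t-s+S$.
- The term $D(t,t+1)$ has conditional mean zero when $U_t=\mu_\theta(X_t)$.

Expressing both cumulative rewards through $D(0,T)$ gives
$$\big|\mathrm{Reg}(T,\mu,\theta)-\mathbb E_\theta^\mu D(0,T)\big|=\big|\mathbb E^\mu_\theta h_\theta(X_T)-\mathbb E^{\mu_\theta}_\theta h_\theta(X_T)\big|\le S.\tag{2}$$

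## III. THOMPSON SAMPLING AND MAIN RESULTS

The affinity of two laws with densities $f$ and $f'$ is $\int\sqrt{ff'}$. It is at most one and multiplies over independent coordinates.

**Assumption 2:** There is $\epsilon\in(0,1]$ such that $\nu_\theta^{x,u}$ and $\nu_\gamma^{x,u}$ have affinity at most $e^{-\epsilon}$ for all $x$, $u$ and $\theta\ne\gamma$.

**Remark 3:** For a finite problem, Assumption 2 holds for some $\epsilon$ exactly when the relative entropy assumption of [1] holds, since both say that $\nu_\theta^{x,u}\neq\nu_\gamma^{x,u}$. Our upper bounds therefore cover every problem in [1], after rescaling rewards.

Let $\mathcal L_t(\gamma)=\prod_{s<t}f_\gamma(R_s,X_{s+1}\mid X_s,U_s)$. Given a prior $\pi_0$ with full support, Thompson sampling $\tau$ draws $\theta_t$ from the posterior $\pi_t\propto\pi_0\mathcal L_t$ and applies $U_t=\mu_{\theta_t}(X_t)$. The upper bounds use Assumption 2 only through the following standard estimate.

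**Lemma 4:** Under $\theta$ and any admissible policy, $\ell_t^\gamma=\mathcal L_t(\gamma)/\mathcal L_t(\theta)$ is a supermartingale. If Assumption 2 holds and $\gamma\ne\theta$, then
$$\mathbb E_\theta\sqrt{\ell_t^\gamma}\le e^{-\epsilon t}.\tag{3}$$

Write $\log_+=\max(\log,0)$ and $W_\theta=\sum_{\gamma\ne\theta}\sqrt{\pi_0(\gamma)/\pi_0(\theta)}$. For the uniform prior, $W_\theta=N-1$.

**Theorem 5 (Sharp Constant for Thompson Sampling):**

(a) Under Assumptions 1 and 2, for all $\theta$ and $T$,
$$|\mathrm{Reg}(T,\tau,\theta)|\le\frac{\log_+(W_\theta\sqrt S)+2}{\epsilon}+5S.$$

(b) For all $N,S,\epsilon$ and every prior with full support, there is a finite problem satisfying Assumptions 1 and 2 in which, for all large $T$,
$$T\cdot AR(T,\tau)\ge\frac1\epsilon\log\Big(1+\frac{(N-1)\sqrt S}{2}\Big)-S-1.$$

We next describe a deterministic policy $\sigma$. It uses the likelihoods to decide how much reward each parameter value may lose before its policy is abandoned. It depends on $S$ and $\epsilon$, which are properties of the known family of models. Let $n^*=\max(S,\lceil1/\epsilon\rceil)$, and take any one of the $\mu_\gamma$ as a default policy.

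**Posterior Budgeting:**

*Step 0.* Use the default policy for the first $S$ stages, and set $t=S$.

*Step 1.* Start an epoch of length $n=\min(t,n^*)$. Compute
$$M=Ne^{-\epsilon t},\qquad w_\gamma=\frac{\sqrt{\mathcal L_t(\gamma)}}{\sum_{\gamma'}\sqrt{\mathcal L_t(\gamma')}},\qquad A_\gamma=(1+M)\sqrt{\frac{Sn}{M}}\;w_\gamma.$$

*Step 2.* For each $\gamma$ and each integer $i\ge0$ with $2^{-i}A_\gamma\ge4S$, create a *trial* $(\gamma,i)$. Its *allowance* is $a=2^{-i}A_\gamma$ and its *target* is $y=g_\gamma-4S/a$. List the trials by decreasing target, breaking ties by a fixed rule.

*Step 3.* Run the trials in this order. Trial $(\gamma,i)$ applies $\mu_\gamma$ until the sum of $y-R_s$ over its own stages exceeds $a$, at which point it *fails*. If the list is exhausted, use the default policy.

*Step 4.* When the $n$ stages have elapsed, discard the list, replace $t$ by $t+n$, and return to Step 1.

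Define
$$z=\epsilon SN,\qquad\Psi=S+\frac{\log(1+\sqrt z)}{\epsilon},\qquad\Phi_T=\min\{T,\sqrt{SNT},\Psi\}.$$

**Theorem 6 (Optimal Constant):** There are universal constants $c,C>0$ for which the following statements hold.

(a) Under Assumptions 1 and 2, for all $T$,
$$T\cdot AR(T,\sigma)\le\min\Big\{C\Phi_T,\ \frac{\log(1+z)}{\epsilon}+54\Big(S+\frac1\epsilon\Big)\Big\}.$$

(b) For all $N,S,\epsilon$ and $T\ge2$, there is a finite problem satisfying Assumptions 1 and 2 in which every admissible policy $\mu$ has $T\cdot AR(T,\mu)\ge c\,\Phi_T$.

(c) For all $N,S,\epsilon$, there is such a problem in which every admissible policy $\mu$ has, for all $T\ge\epsilon^{-1}\log z$,
$$T\cdot AR(T,\mu)\ge\frac{\log(1+z)}{\epsilon}-3S-\frac2\epsilon.$$

As $N\to\infty$ with $S$ and $\epsilon$ fixed, the ratio of the worst-case constant of uniform-prior Thompson sampling to the optimal constant tends to one. As $\epsilon\to0$ with $N$ and $S$ fixed, the ratio grows like $\epsilon^{-1/2}$.

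**Remark 7:** With $S$ as chosen before (1), the main term of the constant in [1] has order at least $Sa_\theta/b_\theta$. Here
$$a_\theta=2\max\Big\{\frac{1-\pi_0(\theta)}{\pi_0(\theta)},2(N-1)\Big\},\qquad b_\theta=\min\Big\{\frac\kappa2,\frac{\kappa^2}{8d^2}\Big\},$$
where the one-stage log-likelihood ratios have mean at least $\kappa$ and range at most $2d$.

The Cauchy–Schwarz inequality gives $W_\theta\le a_\theta$. The function $\psi(s)=-\log\int f_\theta^{1-s}f_\gamma^s$ is concave and nonnegative on $(0,1)$, so $\psi(1/2)\ge\frac12\sup\psi$. Hoeffding's lemma gives $\psi(s)\ge s\kappa-s^2d^2/2$, so Assumption 2 holds with $\epsilon=\min(1,b_\theta/2)$. Theorem 5(a) thus replaces $Sa_\theta/b_\theta$ by $O\big(S+\log(Sa_\theta)/b_\theta\big)$.

## IV. PROOF OF LEMMA 4

Given $(H_t,U_t)$, the one-stage ratio $f_\gamma/f_\theta$ has mean at most one under $\theta$. The mean of its square root is the affinity of $\nu_\theta^{X_t,U_t}$ and $\nu_\gamma^{X_t,U_t}$. Both claims follow by successive conditioning. ∎

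**Remark 8:** The upper bounds also tolerate uninformative controls, as considered in [4]. Call $(x,u)$ informative if all pairwise affinities there are at most $\omega\in(0,1)$. Suppose that, from every state, under every parameter and every policy using only controls of the form $\mu_\gamma(x)$, an informative pair is used within $k$ stages with probability at least $q>0$.

Let $I$ be this event and put $\xi=\mathbb E_\theta[\sqrt{\ell^\gamma_k};I^c]$. By the Cauchy–Schwarz inequality, $\xi\le\sqrt{1-q}$. Dividing $\sqrt{\ell_t^\gamma}$ by $\omega$ at each informative stage leaves a supermartingale, so $\mathbb E_\theta[\sqrt{\ell^\gamma_k};I]\le\omega(1-\xi)$. Hence $\mathbb E_\theta\sqrt{\ell_k^\gamma}\le1-(1-\omega)q/2$.

Iterating gives (3) with an extra factor of 2 and with $\epsilon=(1-\omega)q/(2k)$. Theorems 5(a) and 6(a) then hold with $2W_\theta$ and $2N$ in place of $W_\theta$ and $N$, including in Step 1.

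## V. PROOF OF THEOREM 5

### Upper Bound

Fix $\theta$ and let $Z_t=\sum_{\gamma\ne\theta}\ell_t^\gamma\,\pi_0(\gamma)/\pi_0(\theta)$. Then $1-\pi_t(\theta)\le Z_t$. By Lemma 4 and subadditivity of the square root, $Z_t$ is a supermartingale with $\mathbb E_\theta\sqrt{Z_t}\le W_\theta e^{-\epsilon t}$.

Consider a block of stages $[s,s')$ of length at most $S$. Given $H_s$, the probability that some sample in the block differs from $\theta$ is at most
$$\min\Big\{1,\sum_{t=s}^{s'-1}\mathbb E_\theta[Z_t\mid H_s]\Big\}\le\min\{1,SZ_s\}\le\sqrt{SZ_s}.$$

Couple the block with a copy that starts at $X_s$ and follows $\mu_\theta$, so that the two agree until the first such sample. In the copy, $D(s,s')$ has conditional mean zero. In both, it lies in the same interval of length $2S$. Therefore
$$|\mathbb E_\theta^\tau D(s,s')|\le2S\sqrt S\,W_\theta e^{-\epsilon s}.\tag{4}$$

Let $t_0=\lceil\epsilon^{-1}\log_+(W_\theta\sqrt S)\rceil$. Bound $|D(0,\min(t_0,T))|$ by $t_0+S$, and cut the remaining stages into blocks starting at $t_0+kS$. By (2) and (4),
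$$|\mathrm{Reg}(T,\tau,\theta)|\le t_0+2S+2S\sum_{k\ge0}e^{-\epsilon kS}\le t_0+4S+\frac2\epsilon,$$
where we used $(1-e^{-x})^{-1}\le1+1/x$. Rounding in $t_0$ costs at most $1\le S$, which proves (a).

### Lower Bound

We construct a problem that pays only when the same control is repeated, and in which an exogenous signal keeps the posterior spread out.

*The signal.* Let $\theta$ have the least prior mass. Put $v_t=\max(1,Se^{-2\epsilon t})$ for $t\ge0$. For $t\ge1$ and $\gamma\ne\theta$, put
$$p_t=e^{-\epsilon}\sqrt{v_{t-1}/v_t},\qquad q_t^\gamma=e^{-\epsilon}\sqrt{v_t/v_{t-1}}\times\begin{cases}\pi_0(\theta)/\pi_0(\gamma),&t=1,\\1,&t\ge2.\end{cases}$$
These numbers lie in $(0,1]$ because $1\le v_{t-1}/v_t\le e^{2\epsilon}$.

The signal $Y_t=(Y_t(\gamma))_{\gamma\ne\theta}$ is drawn afresh at each stage $t\ge1$ and has independent coordinates.

- If $\gamma$ is not the true parameter, $Y_t(\gamma)$ is $0$ with probability $p_t$ and $-1$ otherwise.
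- If $\gamma$ is the true parameter, $Y_t(\gamma)$ is $0$ with probability $q_t^\gamma$ and $+1$ otherwise.

These two laws have affinity $\sqrt{p_tq_t^\gamma}\le e^{-\epsilon}$, and any two parameter values differ in this way in at least one coordinate. Say that $Y_t$ *excludes* $u\in\mathcal P$ if $u\neq\theta$ and $Y_t(u)=-1$, or if $Y_t(\gamma)=+1$ for some $\gamma\ne u$. The true parameter is never excluded.

*The control problem.* Choose an integer $t_1\ge1$ with $v_{t_1}=1$, take $\mathcal U=\mathcal P$, and let
$$X_t=\big(\min(t,t_1),\,U_{t-S},\dots,U_{t-1},\,Y_t\big).$$
Here $Y_0=0$, and controls with negative indices are a dummy symbol. The law of $Y_{t+1}$ depends on $t$ only through $\min(t,t_1)$, so the model is time-homogeneous. The signal ensures Assumption 2.

Stage $t$ is *paid* if $U_{t-S}=\dots=U_t$ and $Y_t$ does not exclude $U_t$. Fix $\eta\in(0,1/2)$. The reward has mean $1-\eta$ at paid stages and mean $\eta$ otherwise, with positive continuous densities that do not depend on the parameter.

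Under $\gamma$, the constant policy $\mu_\gamma\equiv\gamma$ is paid at every stage from $S$ on, whatever the initial state. It is therefore optimal, and the function (1) has span at most $(1-2\eta)S$. After $\max(S,t_1)+1$ stages, the law of its state no longer depends on time or on the initial state. So the problem is finite and satisfies Assumption 1.

*The regret under $\theta$.* The posterior depends only on the signals. For $t\ge1$, the odds $\pi_t(\gamma)/\pi_t(\theta)$ equal $v_t/S\le1$ if $Y_1(\gamma)=\dots=Y_t(\gamma)=0$, and are zero otherwise. Let $K_t$ count the values $\gamma\ne\theta$ of the first kind. Then
$$K_t\sim\mathrm{Bin}\big(N-1,\ e^{-\epsilon t}\sqrt{S/v_t}\big),\qquad\max_\gamma\pi_t(\gamma)=\pi_t(\theta)=\frac1{1+K_tv_t/S}.$$

Given all the signals, the controls are independent and $U_s$ has law $\pi_s$. The product $K_tv_t$ is nonincreasing in $t$. Hence, for $t\ge S$, the conditional probability that stage $t$ is paid is at most
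$$\prod_{s=t-S+1}^t\pi_s(\theta)\le(1+K_tv_t/S)^{-S}\le\frac1{1+K_tv_t}.$$

Put $\lambda_t=(N-1)\sqrt Se^{-\epsilon t}$. If $v_t>1$, then $K_t=N-1$ and $K_tv_t\ge(N-1)\sqrt{v_t}=\lambda_t$. If $v_t=1$, then $K_t$ has mean $\lambda_t$, and
$$\mathbb E_\theta\frac1{1+K_t}=\int_0^1\mathbb E_\theta(1-x)^{K_t}dx\le\frac{1-e^{-\lambda_t}}{\lambda_t}\le\frac2{2+\lambda_t}.$$
The last inequality is equivalent to $\tanh(\lambda_t/2)\le\lambda_t/2$. In both cases stage $t$ is paid with probability at most $2/(2+\lambda_t)$.

No policy is paid before stage $S$, and $\mu_\theta$ is paid from then on. It follows that
$$\mathrm{Reg}(T,\tau,\theta)\ge(1-2\eta)\sum_{t=S}^{T-1}\frac{\lambda_t}{2+\lambda_t}.$$
The summand is decreasing and at most one, so
$$\sum_{t\ge S}\frac{\lambda_t}{2+\lambda_t}\ge\int_0^\infty\frac{\lambda_0e^{-\epsilon t}}{2+\lambda_0e^{-\epsilon t}}\,dt-S=\frac{\log(1+\lambda_0/2)}{\epsilon}-S.$$
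Taking $\eta$ small and $T$ large proves (b). ∎

## VI. PROOF OF THEOREM 6

### Upper Bound

Fix the true parameter $\theta$. We first show that its trials rarely fail.

**Lemma 9:** Given the history at its start, a trial $(\theta,i)$ fails with probability at most $1/4$.

*Proof:* Count time from the start of the trial and let $\mu_\theta$ run forever, which can only increase the chance of failure. Let $a\ge4S$ be the allowance and put $\delta=4S/a$.

Failure after $k$ stages means that $\sum_{s<k}(g_\theta-R_s)>a+\delta k$. With $j=\lfloor k/S\rfloor$, this implies
$$D(0,jS)>a-2S+\delta Sj\ge a/2+\delta Sj.$$

The process $D(0,jS)$, $j\ge0$, is a martingale whose increments lie conditionally in intervals of length $2S$. Take $\lambda=2\delta/S$, so that $\lambda^2S^2/2=\lambda\delta S$. By Hoeffding's lemma, $\exp\{\lambda(D(0,jS)-\delta Sj)\}$ is a supermartingale starting at one. The maximal inequality for nonnegative supermartingales bounds the failure probability by $e^{-\lambda a/2}=e^{-4}<1/4$. ∎

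**Lemma 10:** For an epoch that starts at $t$ and has length $n$, and for any fixed $t'\in[t,t+n]$,
$$\mathbb E_\theta^\sigma D(t,t')\le19\sqrt{SNn}\;e^{-\epsilon t/2}.$$

*Proof:* Condition on $H_t$, and note that $A_\theta>0$ almost surely. Let $J$ be the number of trials of $\theta$ that fail during the epoch, and put $\delta_i=4S2^i/A_\theta$. Lemma 9 gives $\mathbb P_\theta(J\ge i\mid H_t)\le4^{-i}$, so
$$\mathbb E_\theta[\delta_J\mid H_t]\le\sum_{i\ge0}4^{-i}\delta_i=8S/A_\theta.\tag{5}$$

The trials of $\theta$ run in the order $i=0,1,\dots$, so exactly one of the following holds.

1. Trial $(\theta,J)$ is on the list. It has not failed, so the list is not exhausted and every trial that was started has target at least $g_\theta-\delta_J$.
2. Trial $(\theta,J)$ is not on the list. Then $\delta_J>1$.

Split $D(t,t')$ into its one-stage terms. Whether stage $s$ belongs to a trial of $\theta$ is determined by $H_s$. The terms from those stages therefore have total conditional mean zero. We bound the other terms pathwise.

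Consider a trial of some $\gamma\ne\theta$, with allowance $a$ and target $y$, that occupies $k$ stages before $t'$. By the stopping rule, $\sum(y-R_s)\le a+1$ over these stages. Its contribution to $D(t,t')$ is at most $k\delta_J+a+1+S$ in case 1 and at most $k+S$ in case 2. Since $a\ge4S$, both are at most $k\delta_J+3a/2$.

A final stretch of $k$ stages under the default policy occurs only in case 2. It contributes at most $k+S\le(k+S)\delta_J$.

The allowances of $\gamma$ sum to at most $2A_\gamma$, and $n\ge S$. The pathwise contributions thus total at most $2n\delta_J+3\sum_{\gamma\ne\theta}A_\gamma$. With (5), this gives
$$\mathbb E_\theta[D(t,t')\mid H_t]\le\frac{16Sn}{A_\theta}+3\sum_{\gamma\ne\theta}A_\gamma.\tag{6}$$

Now $w_\theta=1/(1+V)$, where $V=\sum_{\gamma\ne\theta}\sqrt{\ell_t^\gamma}$, and $\mathbb E_\theta V\le M$ by (3). Hence $\mathbb E_\theta[1/w_\theta]\le1+M$. By Jensen's inequality, $\mathbb E_\theta[1-w_\theta]\le M/(1+M)$. The definition of $A_\gamma$ now gives
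$$\mathbb E_\theta\frac{Sn}{A_\theta}\le\sqrt{SnM},\qquad\mathbb E_\theta\sum_{\gamma\ne\theta}A_\gamma\le\sqrt{SnM}.$$
Substituting into (6) proves the lemma. ∎

It remains to sum over epochs. Call an epoch *short* if it starts before $n^*$, and *full* otherwise.

Short epochs start at $S,2S,4S,\dots$ and have $n=t$. Over those that start before $T$, we have $\sum\sqrt n\le3.5\sqrt{\min(T,n^*)}$.

Full epochs have length $n^*\ge1/\epsilon$, and they occur before $T$ only if $T>n^*$. Over those that start at or after a stage $s$,
$$\sum\sqrt n\,e^{-\epsilon t/2}\le\frac{\sqrt{n^*}\,e^{-\epsilon s/2}}{1-e^{-1/2}}\le2.6\sqrt{n^*}\,e^{-\epsilon s/2}.\tag{7}$$

Step 0 contributes at most $2S$ to $D$. By (2) and Lemma 10,
$$\mathrm{Reg}(T,\sigma,\theta)\le3S+116\sqrt{SN\min(T,n^*)}.\tag{8}$$

For a second bound, let $s$ be the first start of a full epoch with $s\ge\epsilon^{-1}\log(1+z)$. Then $s\le\epsilon^{-1}\log(1+z)+2n^*$. Bound $D(0,\min(s,T))$ by $s+S$, and use (7) from stage $s$ on. Since $SN/(1+z)\le1/\epsilon\le n^*$,
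$$\mathrm{Reg}(T,\sigma,\theta)\le s+2S+50\sqrt{\frac{SNn^*}{1+z}}\le\frac{\log(1+z)}\epsilon+54n^*.\tag{9}$$
As $n^*\le S+1/\epsilon$, this is the second bound in (a).

For the first bound in (a), we check the three terms of $\Phi_T$.

- The regret is always at most $T$.
- It is $O(\sqrt{SNT})$ by (8) when $T\ge S$, and because $T\le\sqrt{SNT}$ when $T<S$.
- If $z\le1$, then $n^*\le2/\epsilon$, so (8) is $O(S+\sqrt z/\epsilon)=O(\Psi)$. If $z>1$, then (9) is $O(\Psi)$.

This proves (a).

### Lower Bounds

*A family of problems.* Fix integers $1\le m\le S$ and $K\ge1$, probabilities $\rho_0<\rho_1$, and $\eta\in(0,1/2)$. Take $\mathcal U=\mathcal P$ and
$$X_t=\big(\min(t,Km+1),F_t,B_t\big),\qquad F_t\in\{0,1\},\quad B_t\subseteq\mathcal P,$$
with $F_0=0$ and $B_0=\emptyset$. Under $\theta$, the system evolves as follows.

- At each stage $t\ge1$ the signal $B_t$ is drawn afresh. It omits $\theta$ and contains each other value independently with probability $1-e^{-\epsilon}$.
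- In *round* $k=0,\dots,K-1$, the control $U_{km}$ draws a new flag $F$, which is held during stages $km+1,\dots,(k+1)m$. The flag equals one with probability $\rho_1$ if $U_{km}=\theta$, and with probability $\rho_0$ otherwise. Controls at other stages have no effect, and $F_t=0$ for $t>Km$.
- The mean reward is $\eta+(1-2\eta)F_t$ for $1\le t\le Km$, and $\eta+(1-2\eta)\rho_1$ at all other stages. Reward densities are positive and continuous, and depend only on the state.

The laws of $B_t$ under $\theta$ and $\gamma$ agree on their common support, which has mass $e^{-\epsilon}$. So Assumption 2 holds.

The policy $\mu_\theta\equiv\theta$ maximizes the expected reward at every stage, so regret is nonnegative. The function (1) equals $(1-2\eta)(F-\rho_1)j$, where $j\in[0,m]$ is the number of stages whose reward the current flag still governs. Its span is at most $(1-2\eta)m$. The chain forgets its initial state after finitely many stages. Hence the problem is finite and satisfies Assumption 1.

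Let $n_\theta$ be the number of rounds in which control $\theta$ is chosen. For $T>Km$,
$$\mathrm{Reg}(T,\mu,\theta)=(1-2\eta)(\rho_1-\rho_0)\,m\;\mathbb E^\mu_\theta[K-n_\theta].\tag{10}$$

Fix a policy $\mu$. Let $\mathbb P_0$ be its law in a reference system in which all flags are drawn with $\rho_0$, and $B_t$ contains each of the $N$ values independently with probability $1-e^{-\epsilon}$. The density of $B_t$ under $\theta$ relative to this reference is $e^\epsilon\mathbf 1\{\theta\notin B_t\}$. The corresponding relative entropy is exactly $\epsilon$.

*Large gaps.* Take $m=S$, $\rho_0=0$, $\rho_1=1$, and
$$K=\Big\lfloor\frac{\min(T,\epsilon^{-1}\log z)}{S}\Big\rfloor-1.$$
Suppose first that $K\ge1$. Then $T>KS$ and $e^{\epsilon(K+1)S}\le z$.

Until control $\theta$ is first chosen in a round, only the signals distinguish $\mathbb P_\theta$ from $\mathbb P_0$. So the $\mathbb P_\theta$-probability that this first happens in round $j$ is at most $e^{\epsilon jS}\mathbb P_0(U_{jS}=\theta)$. Averaging over $\theta$ gives
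$$\frac1N\sum_\theta\mathbb E_\theta n_\theta\le\frac1N\sum_{k<K}\sum_{j\le k}e^{\epsilon jS}\le\frac{e^{\epsilon(K+1)S}}{N(\epsilon S)^2}\le\frac1{\epsilon S}.$$

By (10), some $\theta$ has regret at least $(1-2\eta)(KS-1/\epsilon)$. For small $\eta$, therefore,
$$T\cdot AR(T,\mu)\ge\min(T,\epsilon^{-1}\log z)-3S-1/\epsilon.\tag{11}$$
If $K<1$, the right side is negative, so (11) holds for any member of the family.

For $T\ge\epsilon^{-1}\log z$, the problem does not depend on $T$. When $z\ge1$ we have $\log(1+z)\le1+\log z$, so (11) proves (c). When $z<1$, the bound in (c) is negative and holds trivially.

*Small gaps.* Take $\eta=1/4$, $\rho_0=1/2$ and $\rho_1=1/2+\Delta$, where
$$m=\min(S,T-1),\quad K=\min\Big\{\Big\lfloor\frac{T-1}m\Big\rfloor,\ 1+\Big\lfloor\frac1{16\epsilon m}\Big\rfloor\Big\},\quad\Delta=\min\Big\{\frac12,\sqrt{\frac N{128K}}\Big\}.$$

Let $N'=\lfloor N/2\rfloor+1$, $r=\lfloor K/N'\rfloor$ and $E_\theta=\{n_\theta>r\}$. Then $r\le\min(K/2,2K/N)$. Since $N'(r+1)>K$, at most $N/2$ of the events $E_\theta$ can occur together. Their average probability under $\mathbb P_0$ is therefore at most $1/2$.

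Let $\mathbb P_\theta'$ agree with $\mathbb P_\theta$, except that only the first $r$ rounds with control $\theta$ use $\rho_1$ and later ones use $\rho_0$. The two systems agree until control $\theta$ has been chosen in $r+1$ rounds, so $\mathbb P'_\theta(E_\theta)=\mathbb P_\theta(E_\theta)$.

The event $E_\theta$ is determined by $(H_{(K-1)m},U_{(K-1)m})$. By the chain rule, the relative entropy of $\mathbb P'_\theta$ with respect to $\mathbb P_0$ on these variables is at most
$$\epsilon(K-1)m+4\Delta^2r\le\tfrac1{16}+\tfrac1{16}.$$
Pinsker's inequality gives $\mathbb P_\theta(E_\theta)\le\mathbb P_0(E_\theta)+1/4$. Hence $\mathbb P_\theta(E_\theta)\le3/4$ for some $\theta$.

Outside $E_\theta$ we have $K-n_\theta\ge K/2$. With $L=mK$, (10) gives
$$T\cdot AR(T,\mu)\ge\frac{\Delta L}{16}\ge\frac1{192}\min\big(L,\sqrt{mNL}\big).$$

Put $L_0=\min(T,S+1/\epsilon)$. If $m<S$, then $L=m=T-1$ and the last minimum is at least $T/2$. If $m=S$, then
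$$L\ge\min\big\{T/4,\ \max(S,1/(16\epsilon))\big\}\ge L_0/17.$$
In both cases, with $c_1=1/(17\cdot192)$,
$$T\cdot AR(T,\mu)\ge c_1\min\big(L_0,\sqrt{SNL_0}\big).\tag{12}$$

*Combining the two bounds.* We have $\Psi\le S+\sqrt{SN/\epsilon}\le2\sqrt{SN(S+1/\epsilon)}$, and so $\Phi_T\le2\sqrt{SNL_0}$.

If $\Phi_T\le8(S+1/\epsilon)$, then also $\Phi_T\le8L_0$. The right side of (12) is then at least $c_1\Phi_T/8$.

Otherwise $\Psi>8(S+1/\epsilon)$, which forces $z>1$ and hence $\Psi\le S+1/\epsilon+\epsilon^{-1}\log z$. The right side of (11) is then at least $\Phi_T-4(S+1/\epsilon)\ge\Phi_T/2$. This proves (b). ∎

## VII. CONCLUDING REMARKS

We determined the worst-case constant in the $O(T^{-1})$ guarantee of [1], and the best constant available to any policy under the same assumptions. Thompson sampling is optimal to leading order when the number of parameter values dominates. When each stage carries little information, it loses a factor of order $\epsilon^{-1/2}$, which posterior budgeting recovers.

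The lower bounds are worst-case statements over problems with given $N$, $S$ and $\epsilon$. Their examples have large state spaces, and transition laws with different supports, which the relative entropy assumption of [1] permits. Smaller constants may be possible when the number of states is also restricted. We also leave open whether Thompson sampling can attain the constant of Theorem 6 if each sample is held for a suitably chosen time.
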